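# Overfitting in Enumerative Synthesis: No Order Is Safe

Claude

*Autonomous unpublished manuscript*

**Abstract.** An enumerative synthesizer fixes an order on expressions and always proposes the first one that agrees with the counterexamples seen so far. Padhi, Millstein, Nori and Sharma observed that synthesis by enumeration overfits on expressive grammars, and they reduced the effect by choosing a better order. We prove that no order removes it.

Consider the $2^n$ specifications $\pm x_1\pm\cdots\pm x_n>0$. An unrestricted learner solves each with $n$ counterexamples. For every grammar and every order, computable or not, we show that at most $n^{O(\log^5 m)}$ of them are guaranteed to be solved with $m$ counterexamples. Almost all therefore need $2^{n^{\Omega(1)}}$ counterexamples under a worst-case verifier, even on 0/1 inputs.

The bound persists for $2^{n/2}$ independent enumerators run in parallel. A learner that guarantees polynomially many rounds must be prepared to change its order $\Omega(n/\log^5 n)$ times during a run, and $n$ changes suffice. The proof is a multiscale argument based on Gaussian hypercontractivity.

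## 1 Introduction

A problem in *syntax-guided synthesis* (SyGuS) [1] asks for an expression from a grammar that meets a specification. Many solvers use *counterexample-guided inductive synthesis* (CEGIS), in which a learner proposes candidates and an oracle refutes the wrong ones. A common learner is *enumerative*: it returns the first expression, in a fixed order, that fits all counterexamples. The order may come from expression size, from a learned probabilistic model [12], or from any other cost function.

**Overfitting.** Padhi et al. [18] found that a richer grammar can increase the number of CEGIS rounds, because it offers more candidates that fit the examples without being correct. Their *hybrid enumeration* counters this with an order that interleaves several grammars. Their work raises a basic question:

> Is there an order under which every specification with a short solution is solved in polynomially many rounds, whichever counterexamples the oracle returns?

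Their no-free-lunch theorems do not answer it. Those theorems count traces, so the bounds they give are at most logarithmic in the number of target functions. No bound that holds for all learners can do better, because the halving algorithm [13] learns any $N$ functions with $\log_2 N$ counterexamples. A negative answer must exploit the fact that the learner follows an order, while assuming nothing about that order or about the expressions in it.

**No Free Lunch.** We show that the answer is negative, already for a single linear inequality with coefficients $\pm1$. The order may be designed for this family and may contain arbitrary functions. It still needs superpolynomially many rounds on almost every member of the family.

**Mitigating Overfitting.** The theorem separates remedies that fix their orders in advance from those that react to the examples. Hybrid enumeration and parallel runs of enumerators [18] are of the first kind, and neither can guarantee polynomial convergence. For learners of the second kind, we determine the necessary number of reorderings up to a polylogarithmic factor.

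**Contributions.**

- **(§2)** We identify a step in expressiveness at which good orders cease to exist.
- **(§3)** We prove a $2^{n^{\Omega(1)}}$ lower bound for every enumeration order.
- **(§4)** We extend the bound to parallel enumerators and to learners that reorder.

## 2 Motivation

We first contrast two families of predicates and then explain what a lower bound has to overcome.

### 2.1 Sensitivity to Expressiveness

Take conjunctions of two-variable constraints $\pm x_i\pm x_j\le c$ on $\{0,1\}^n$. There are $O(n^2)$ distinct constraints. List their conjunctions by decreasing number of conjuncts. The first consistent candidate is then the conjunction of all constraints that hold on the positive examples, and every counterexample removes a conjunct. This is Valiant's elimination algorithm [21]. It is an enumeration that converges in $O(n^2)$ rounds under every oracle, although it contains exponentially many candidates.

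Now allow one constraint that mentions all the variables:

$$\pm x_1\pm x_2\pm\cdots\pm x_n>0 .$$

Such a predicate has size $O(n)$ in each of the four most expressive grammars of [18]. There are only $2^n$ of them, and an adaptive learner can identify one on $\{0,1\}^n$ in polynomial time [15]. One might expect a good order to exist here too. We show that none does.

### 2.2 Two Ways to Overfit

The following intuition is not needed for the proofs. Suppose many nearly correct candidates precede the correct one. If their errors are unrelated, the oracle can refute them one at a time. The designer can prevent this by making their errors overlap, so that one counterexample refutes many of them. But the oracle can withhold the shared counterexamples, and the same problem recurs on the remaining inputs.

An order can mix these two behaviors differently at each scale and in each region of the target space. Our proof handles all such mixtures by induction on the scale.

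## 3 Enumerative Overfitting in Theory

We define the model, state the main theorem, and isolate its geometric core. The proofs are in Appendix A.

### 3.1 Preliminaries

Fix a domain $X$ with $\{0,1\}^n\subseteq X\subseteq\mathbb Z^n$. Expressions denote Boolean functions on $X$. We place no other restriction on the grammar.

**Definition 1 (Comparison Problem).** For $w\in\{-1,1\}^n$, let $f_w(x)$ be the truth value of $\langle w,x\rangle>0$. The specification $\phi_w$ requires an expression to equal $f_w$ on $X$. An *oracle* for $\phi_w$ is a function that accepts each correct expression and maps each incorrect expression $e$ to a counterexample $(x,f_w(x))$ with $e(x)\ne f_w(x)$.

**Definition 2 (Enumerative Learner).** An *enumeration* is a finite or infinite sequence $\pi=(e_1,e_2,\dots)$ of expressions. Its learner always proposes the first $e_i$ that agrees with all counterexamples received so far, and fails if there is none.

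**Definition 3 (Round Complexity).** We write $\mathrm{rounds}(\pi,w)$ for the supremum, over oracles for $\phi_w$, of the number of counterexamples that the learner receives. A failing run counts as $\infty$.

A set $W\subseteq\{-1,1\}^n$ *shatters* a set $I$ of coordinates if every sign pattern on $I$ extends to a member of $W$.

### 3.2 Learnability and No Free Lunch

**Theorem 1 (No Free Lunch for Enumeration).** *There is an absolute constant $\ell_0$ such that, for all integers $n\ge1$ and $\ell\ge\ell_0$ and every enumeration $\pi$, the set*

$$\mathrm{Easy}(\pi,\ell)=\{w\in\{-1,1\}^n:\ \mathrm{rounds}(\pi,w)\le2^\ell\}$$

*shatters no set of $\ell^5$ coordinates. Consequently:*

- *$|\mathrm{Easy}(\pi,\ell)|\le(n+1)^{\ell^5}$, and*
- *if $n\ge\ell^5$, then $\mathrm{rounds}(\pi,w)>2^\ell$ for some $w$.*

Thus, for large $n$, some comparison problem needs more than $2^{\lfloor n^{1/5}\rfloor}$ rounds, and all but $2^{o(n)}$ of them need more than $2^{\lfloor n^{1/6}\rfloor}$. A plain list of $m$ guesses solves $m$ problems within $m$ rounds. For $m\ge n$, the best order improves on this only quasi-polynomially.

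The oracles in the proof are simple. Each returns the first input on which the candidate is wrong, in an ordering of $X$ that depends on $\pi$ and $w$.

The notion of $m$-learnability in [18] asks only that *some* oracle lead to success. Theorem 1 cannot be extended to that notion.

**Theorem 2 (A Cooperative Oracle Suffices).** *Let $X=\{0,1\}^n$, and suppose the grammar expresses every Boolean function on $X$. For every ordering of $X$, there is an enumeration that solves each $\phi_w$ with at most $n$ counterexamples when the oracle returns the first wrong input.*

Theorem 2 is a form of the known conversion of mistake bounds into compression schemes [8]; see also [14]. We include it to mark the scope of Theorem 1.

### 3.3 The Geometry of Overfitting

We encode labeled examples as unit vectors, with $u$ and $-u$ carrying opposite labels on the same input. An expression becomes the set of examples with which it agrees. For an integer $\ell$, put

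$$m=2^\ell,\qquad z=\lceil2\sqrt\ell\,\rceil,\qquad t=\ell(z+1),\qquad \kappa=\ell^{1/4},\qquad D=\lceil\ell^{4.1}\rceil .$$

**Definition 4 (Feasibility and Rank).** Let $U$ be a finite set of unit vectors in $\mathbb R^D$, and let $A_1,A_2,\dots$ be subsets of $U$. A set $S\subseteq U$ is *feasible* if some $c\in\mathbb R^D$ with $\|c\|_\infty\le4\kappa/t$ satisfies $\langle u,c\rangle\ge1$ for all $u\in S$. For any $S\subseteq U$, its *rank* is the least $i$ with $S\subseteq A_i$, or $\infty$ if there is none.

**Theorem 3 (Short Chains Force a Nearly Universal Set).** *There is an absolute constant $C$ such that the following holds for all sufficiently large $\ell$. Suppose distinct vectors of $U$ have inner product at most $1/2$, and that*

1. *every feasible set has finite rank, and*
2. *every chain of feasible sets under inclusion has at most $m+1$ distinct ranks.*

*Then some $A_i$ contains all but at most $\exp(C\ell^4)$ elements of $U$.*

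An enumeration that converges in $m$ rounds satisfies both conditions. But an expression agrees with only half of the examples, so the conclusion is impossible when $U$ is large.

The proof perturbs a set of examples by a random Gaussian linear function. Suppose early sets $A_i$ approximately contain a constant fraction of the perturbed sets. We show that a *single* early $A_i$ then contains nearly all of their union. For tiny perturbations this follows quickly from condition 2, and each induction step doubles the perturbation. After $2\ell$ steps the union is all of $U$.

## 4 Mitigating Overfitting

We now apply Theorem 1 to three ways of improving an enumerative learner.

### 4.1 Hybrid Enumeration and Parallel Enumerators

The sequence generated by hybrid enumeration [18, Algorithm 2] does not depend on the examples. Theorem 1 therefore applies whenever it serves as the learner of a CEGIS loop, for any subgrammars and any well order.

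The PLearn framework [18] runs several independent CEGIS instances and stops when one succeeds. Since Theorem 1 bounds the number of easy problems, it also limits this approach.

**Theorem 4 (Parallel Enumerators).** *Let $\ell\ge\ell_0$, and let $\pi_1,\dots,\pi_p$ be enumerations. For all but at most $p(n+1)^{\ell^5}$ vectors $w$, we have $\mathrm{rounds}(\pi_j,w)>2^\ell$ for every $j$.*

In particular, take $2^{n/2}$ instances, each with its own oracle and examples. On almost every comparison problem, none of them is guaranteed to succeed within $2^{\lfloor n^{1/6}\rfloor}$ rounds.

### 4.2 Reordering During the Run

Some synthesizers revise their order in response to the examples [3].

**Definition 5 ($r$-Reordering Learner).** An *$r$-reordering learner* is a deterministic learner that holds an enumeration and proposes its first consistent expression. After any counterexample it may replace the enumeration by an arbitrary new one, at most $r$ times per run.

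**Theorem 5 (Reordering Is Necessary).** *Let $\ell\ge\ell_0$ and $n\ge(r+1)\ell^5$. For every $r$-reordering learner, there are a vector $w$ and an oracle for $\phi_w$ under which it fails or receives more than $2^\ell$ counterexamples. Conversely, if the grammar contains all Boolean combinations of the $f_w$, then some $n$-reordering learner solves every $\phi_w$ with at most $n$ counterexamples under every oracle.*

Polynomial convergence thus requires $\Omega(n/\log^5n)$ reorderings.

## 5 Related Work

Identification by enumeration goes back to Gold [9]. Classical superpolynomial lower bounds for equivalence queries, such as Angluin's [2], restrict the candidates and allow any learner. We allow any candidates and restrict only how they are selected.

The closest lower bound we know follows from the colorful-chain theorem of Chase, Chornomaz, Moran and Yehudayoff [6, Theorem B]. It implies that every enumeration needs $\lfloor n/2\rfloor$ rounds for one of the $n$ projections $x\mapsto x_i$. This is exponentially worse than halving, but only linear in the input length. Their method bounds list replicability. Zhang [22] proves that this quantity is at most a constant times the product of the logarithms of the class and domain sizes, which is $O(n^2)$ for comparisons on $\{0,1\}^n$. Zhang also gives upper bounds for fixed priority orders in terms of the Littlestone dimension. To our knowledge, Theorem 1 is the first lower bound for all orders that is superpolynomial in both the input length and the target size.

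Order compression schemes [7] use a fixed order with helpfully chosen examples, as Theorem 2 does. Lu [14] characterizes learning with finitely many mistakes through orders on samples. Jha and Seshia [11] and Braverman et al. [5] study the effect of restricting the oracle. The union bound in Lemma 1 below is a standard Helly-type argument; see, for example, [10].

## 6 Conclusion

Once a grammar can compare two sums of variables, no fixed order guarantees that CEGIS converges in polynomially many rounds. Such a guarantee requires the learner to reorganize its search in response to counterexamples.

The result is asymptotic, with a very large $\ell_0$, and it concerns worst-case oracles. It does not bound tools that assemble enumerated pieces in an example-dependent way, or parallel instances that share counterexamples. We leave open whether $2^{n^{\Omega(1)}}$ can be improved to $2^{\Omega(n)}$.

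## A Proofs of Theorems

Throughout, $\ell$ exceeds a sufficiently large absolute constant, and all implied constants are absolute.

### A.1 The Geometric Theorem (§3.3)

Assume the hypotheses of Theorem 3. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. For $0<\lambda<1$ and a Borel set $W$, define

$$T_\lambda W(h)=\Pr_{\xi\sim\gamma}\big[\lambda h+\sqrt{1-\lambda^2}\,\xi\in W\big].$$

We use four classical facts. See [17] for (G2) and (G3).

- **(G1) Tails.** A standard normal variable exceeds $a\ge0$ with probability at most $\exp(-a^2/2)$. As $a\to\infty$, this probability is $\exp(-(1+o(1))a^2/2)$.
- **(G2) Hypercontractivity [16].** If $r>1$ and $q=1+(r-1)/\lambda^2$, then $\int(T_\lambda W)^q\,d\gamma\le\gamma(W)^{q/r}$.
- **(G3) Reverse hypercontractivity [4].** If $0<r<1$ and $\lambda\le1-r$, then $\int_{W'}T_\lambda W\,d\gamma\ge(\gamma(W)\gamma(W'))^{1/r}$ for all Borel sets $W,W'$.
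- **(G4) Slepian's inequality [20].** Let $(Y_i)$ and $(Z_i)$ be centered Gaussian vectors with unit variances and $\mathbb E\,Y_iY_j\le\mathbb E\,Z_iZ_j$ for all $i,j$. Then $\Pr[\max Y_i\le a]\le\Pr[\max Z_i\le a]$ for every $a$.

**Lemma 1 (Voting).** *Let $S$ be feasible, and let $I$ be a random index in $\{1,\dots,\tau\}$. If $\Pr[u\notin A_I]<1/m$ for every $u\in S$, then $\mathrm{rank}(S)\le\tau$.*

*Proof.* Start with $S'=\varnothing$. While $S\not\subseteq A_{\mathrm{rank}(S')}$, add to $S'$ an element of $S\setminus A_{\mathrm{rank}(S')}$. Each addition raises the rank of $S'$. By condition 2, the process stops with $|S'|\le m$, and then $\mathrm{rank}(S')=\mathrm{rank}(S)$. A union bound shows that $S'\subseteq A_I$ with positive probability. ∎

**Lemma 2 (Few Missed Directions).** *Let $N=\lceil\exp(4t^2)\rceil$, and let $G$ be a Borel set with $\gamma(G)\ge0.01$. Fewer than $N$ vectors $u\in U$ satisfy*

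$$\gamma\{g\in G:\langle u,g\rangle\ge t\}\le\exp(-5t^2).$$

*Proof.* Suppose $u_1,\dots,u_N$ all satisfy it. For $g\sim\gamma$,

$$\Pr[\max_i\langle u_i,g\rangle\le t]\ge0.01-N\exp(-5t^2)\ge0.005 .$$

Apply (G4) with $Z_i=(\xi_0+\xi_i)/\sqrt2$, where $\xi_0,\dots,\xi_N$ are independent standard normals. The same probability is at most

$$\Pr[\xi_0\le-t]+\Pr\big[\max_{i\ge1}\xi_i\le(1+\sqrt2)t\big]\le\exp(-t^2/2)+\big(1-\exp(-3t^2)\big)^N .$$

Here we used (G1) and $(1+\sqrt2)^2/2<3$. The right side tends to zero, a contradiction. ∎

**Parameters.** Put $K=2\ell$, $J=500m$ and $s_k=2^k/t$. Let $R$ be the set of odd integers between $-2^K$ and $-2^{K-1}$, which we call *offsets*. Thus $|R|=4^{\ell-1}$. Define $L_0=5t^2$, $b_0=0$, and

$$L_k=\frac{L_{k-1}+2\ell^2}{1-8/\ell},\qquad p_k=\exp(-L_k),\qquad b_k=\frac{2J^2b_{k-1}}{p_k}+|R|N,\qquad \beta_k=(5/4)^km .$$

The recurrences apply for $1\le k\le K$, and the formulas for $p_k$ and $\beta_k$ also apply for $k=0$. Since $t^2=O(\ell^3)$ and $(1-8/\ell)^{-K}=O(1)$, we have

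$$L_K=O(\ell^3),\qquad b_K\le\exp(O(\ell^4)),\qquad \beta_K=(25/8)^\ell<|R|. \tag{1}$$

Let $Q=[-\kappa,\kappa]^D$. By (G1), $\gamma(Q)\ge1-2D\exp(-\kappa^2/2)\ge0.99$.

**Definition 6 (Profile).** For $0\le k\le K$, a *level-$k$ profile* is a function $y:U\to\mathbb R\cup\{-\infty\}$ for which some $c$ with $\|c\|_\infty\le2\kappa(s_K-s_k)$ satisfies $y(u)\le\langle u,c\rangle$ for all $u$. We write $y\setminus E$ for the level-$k$ profile obtained by setting $y$ to $-\infty$ on $E$. For $\rho\in R$ and $g\in\mathbb R^D$, put

$$S_k(y,\rho,g)=\{u:\ y(u)+\rho+s_k\min(\langle u,g\rangle,t)\ge0\},$$

$$S_k^*(y,\rho)=\{u:\ y(u)+\rho+2^k\ge0\}.$$

For $g\in Q$, the set $S_k(y,\rho,g)$ is feasible, with witness $(c+s_kg)/2^{K-1}$. Indeed, its elements satisfy $\langle u,c+s_kg\rangle\ge-\rho\ge2^{K-1}$, and $\|c+s_kg\|_\infty\le2\kappa s_K=2^{K-1}\cdot4\kappa/t$. Subsets of feasible sets are also feasible.

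**Definition 7 (Cover).** A level-$k$ *cover* of $(y,\rho)$ with *mass* $\mu$, *error* $p$ and *time* $\tau$ consists of a Borel set $G\subseteq Q$ with $\gamma(G)\ge\mu$ and a Borel map $i:G\to\{1,\dots,\tau\}$ such that

$$\gamma\{g\in G:\ u\in S_k(y,\rho,g)\setminus A_{i(g)}\}\le p\qquad\text{for every }u\in U.$$

Let $F_k(y,\rho;\mu,p)$ be the least time of such a cover.

This time is finite for $\mu\le0.99$, because we may take $G=Q$ and $i(g)=\mathrm{rank}(S_k(y,\rho,g))$. Replacing $y$ by $y\setminus E$ cannot increase it.

We prove the following statement by induction on $k$.

> **$(P_k)$** For every level-$k$ profile $y$, there is a set $E\subseteq U$ with $|E|\le b_k$ such that, for all but at most $\beta_k$ offsets $\rho$,
> $$\mathrm{rank}\big(S_k^*(y,\rho)\setminus E\big)\le F_k(y,\rho;0.02,p_k).$$

**Lemma 3 (Base Case).** *$(P_0)$ holds.*

*Proof.* For even integers $a\in[-2^K,-2^{K-1}]$, let $Z_a=\{u:y(u)+a\ge0\}$. These sets form a chain and are feasible, with witness $c/2^{K-1}$. Hence $\mathrm{rank}(Z_{\rho+1})=\mathrm{rank}(Z_{\rho-1})$ for all but at most $m$ offsets. Also, $Z_{\rho+1}=S_0^*(y,\rho)$.

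Take a cover $(G,i)$ attaining $F_0(y,\rho;0.02,p_0)$, and draw $g$ from $\gamma$ conditioned on $G$. Since $s_0=1/t$, an element $u\in Z_{\rho-1}$ lies in $S_0(y,\rho,g)$ unless $\langle u,g\rangle<-t$. Therefore

$$\Pr[u\notin A_{i(g)}]\le50\big(\exp(-t^2/2)+p_0\big)<1/m .$$

Lemma 1 bounds $\mathrm{rank}(Z_{\rho-1})$ by the time of the cover, so $E=\varnothing$ works. ∎

The next lemma quadruples the mass of a cover and divides its error by $J$, without increasing its time.

**Lemma 4 (Amplification).** *Let $1\le k\le K$ and assume $(P_{k-1})$. For every level-$k$ profile $y$, there is a set $E$ with $|E|\le2Jb_{k-1}/p_k$ such that, for all but at most $\beta_{k-1}/0.9$ offsets $\rho$,*

$$F_k(y\setminus E,\rho;\,0.04,\,p_k/J)\le F_k(y,\rho;\,0.01,\,p_k).$$

*Proof.* Write $p=p_k$. For each $\rho$, fix a cover $(G_\rho,i_\rho)$ attaining $\tau_\rho=F_k(y,\rho;0.01,p)$. Its error sets

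$$\Delta_{\rho,u}=\{g\in G_\rho:u\in S_k(y,\rho,g)\setminus A_{i_\rho(g)}\}$$

have measure at most $p$.

Put $\alpha=1/2+1/\ell$ and $\lambda=\sqrt{\alpha^2+1/4}$. Then $1/2\le\lambda^2\le(1+3/\ell)/2$, and in particular $\lambda\le3/4$. Let $g_1,g_2,g_3$ be independent with law $\gamma$, and set

$$h=\frac{\alpha g_1+g_2/2}{\lambda},\qquad g=\lambda h+\sqrt{1-\lambda^2}\,g_3 .$$

Both $h$ and $g$ have law $\gamma$.

*Step 1: smoothing.* Let $\theta=10^{-14}$. Call $h$ *$\rho$-thin* if $T_\lambda G_\rho(h)<\theta$. If the $\rho$-thin points have measure $\nu$, then (G3) with $r=1/4$ gives $\theta\nu\ge(0.01\,\nu)^4$. Hence

$$\Pr[h\text{ is }\rho\text{-thin}]\le0.01. \tag{2}$$

Call $u$ *$\rho$-unreliable at $h$* if $T_\lambda\Delta_{\rho,u}(h)\ge\theta/(2m)$. In (G2) take $r=\ell$. Then $q\le2\ell$ and $q/r\ge(1-1/\ell)/\lambda^2\ge2-8/\ell$. Markov's inequality gives

$$\Pr[u\text{ is }\rho\text{-unreliable at }h]\le(2m/\theta)^{2\ell}\,p^{\,2-8/\ell}.$$

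Let $\mathrm{Bad}(g_1)$ be the set of $u$ such that, for some $\rho$, the probability over $g_2$ that $u$ is $\rho$-unreliable at $h$ exceeds $p_{k-1}$. By definition, $p^{1-8/\ell}=p_{k-1}\exp(-2\ell^2)$. A second use of Markov's inequality and a union bound over $\rho$ give

$$\Pr[u\in\mathrm{Bad}(g_1)]\le|R|\,(2m/\theta)^{2\ell}\exp(-2\ell^2)\,p\le\frac p{2J}. \tag{3}$$

The last inequality holds because $\ln\big(2J|R|(2m/\theta)^{2\ell}\big)=(2\ln2)\ell^2+O(\ell)$.

*Step 2: profiles at the smaller scale.* For $g_1\in Q$, define

$$\psi_u=\min\big(\lfloor\alpha\langle u,g_1\rangle\rfloor-z,\ t/2\big),\qquad y^{g_1}=(y+s_k\psi)\setminus\mathrm{Bad}(g_1).$$

If $c$ is a witness for $y$, then $c+s_k\alpha g_1$ shows that $y^{g_1}$ is a level-$(k-1)$ profile. This profile does not depend on $\rho$. As $g_1$ ranges over $Q$, only finitely many profiles occur, each on a Borel set. The choices below can therefore be made measurably.

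We need two inclusions. First, if $\langle u,g_3\rangle\ge-z$, then

$$\psi_u+\tfrac12\min(\langle u,g_2\rangle,t)\le\min(\langle u,g\rangle,t).$$

Since $s_{k-1}=s_k/2$, it follows that

$$u\in S_{k-1}(y^{g_1},\rho,g_2)\ \text{ and }\ \langle u,g_3\rangle\ge-z\quad\Longrightarrow\quad u\in S_k(y,\rho,g). \tag{4}$$

Second, our choice of $t$ gives $t/2-z-1=(1-\alpha)t$. Thus

$$\psi_u+t/2\ge\min\big(\alpha\langle u,g_1\rangle+(1-\alpha)t,\ t\big)\ge\min(\langle u,g_1\rangle,t).$$

Since $s_kt/2=2^{k-1}$, it follows that

$$S_k(y,\rho,g_1)\setminus\mathrm{Bad}(g_1)\subseteq S^*_{k-1}(y^{g_1},\rho). \tag{5}$$

*Step 3: covers at the smaller scale.* Fix $\rho$, and fix $g_1,g_2\in Q$ such that $h$ is not $\rho$-thin. Let $S$ be $S_{k-1}(y^{g_1},\rho,g_2)$ with the elements that are $\rho$-unreliable at $h$ removed. This set is feasible. Draw $g_3$ conditioned on $g\in G_\rho$, an event of probability at least $\theta$. By (4), every $u\in S$ satisfies

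$$\Pr[u\notin A_{i_\rho(g)}]\le\frac{\exp(-z^2/2)+\theta/(2m)}{\theta}<\frac1m ,$$

because $\exp(-z^2/2)\le\exp(-2\ell)<\theta/(2m)$. By Lemma 1, $\mathrm{rank}(S)\le\tau_\rho$.

Now keep $g_1$ fixed and assign this rank to each such $g_2$. The result is a cover of $(y^{g_1},\rho)$ with error $p_{k-1}$: it errs only on unreliable elements, and $\mathrm{Bad}(g_1)$ has been removed from the profile. If $\Pr_{g_2}[h\text{ is }\rho\text{-thin}]\le1/2$, its mass is at least $0.49$, and so

$$F_{k-1}(y^{g_1},\rho;0.02,p_{k-1})\le\tau_\rho. \tag{6}$$

By (2) and Markov's inequality, (6) fails on a set of $g_1\in Q$ of measure at most $0.02$.

*Step 4: returning to level $k$.* Apply $(P_{k-1})$ to each profile $y^{g_1}$. We obtain a set $E(g_1)$ of size at most $b_{k-1}$, and at most $\beta_{k-1}$ exceptional offsets. Define

$$E=\big\{u:\ \gamma\{g_1\in Q:u\in E(g_1)\}>p/(2J)\big\}.$$

Double counting gives $|E|\le2Jb_{k-1}/p$. Likewise, at most $\beta_{k-1}/0.9$ offsets are exceptional for a set of $g_1$ of measure greater than $0.9$.

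Let $\rho$ be any other offset. Let $G'$ consist of those $g_1\in Q$ for which (6) holds and $\rho$ is not exceptional. Then $\gamma(G')\ge0.99-0.02-0.9\ge0.04$. For $g_1\in G'$, statement $(P_{k-1})$ and (6) give

$$i'(g_1):=\mathrm{rank}\big(S^*_{k-1}(y^{g_1},\rho)\setminus E(g_1)\big)\le\tau_\rho .$$

By (5), the set $S_k(y,\rho,g_1)\setminus A_{i'(g_1)}$ lies in $\mathrm{Bad}(g_1)\cup E(g_1)$. By (3), each $u\notin E$ belongs to this union for a set of $g_1$ of measure at most $p/J$. Thus $(G',i')$ is the required cover of $(y\setminus E,\rho)$. ∎

**Lemma 5 (Induction Step).** *For $1\le k\le K$, statement $(P_{k-1})$ implies $(P_k)$.*

*Proof.* Write $p=p_k$ and $y_0=y$. For $j=0,\dots,J-1$, apply Lemma 4 to $y_j$, obtaining a set $E_{j+1}$, and put $y_{j+1}=y_j\setminus E_{j+1}$. For each offset $\rho$, define

$$\tau_j^-=F_k(y_j,\rho;0.01,p),\qquad \tau_j=F_k(y_j,\rho;0.02,p),\qquad \tau_j^+=F_k(y_j,\rho;0.04,p/J).$$

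Clearly $\tau_j^-\le\tau_j$. Call $\rho$ *settled* if $\tau_j^-=\tau_j$ for some $j<J$. Say that $\rho$ *drops at $j$* if $\tau_{j+1}^+<\tau_j$.

*Step 1: settled offsets satisfy $(P_k)$.* Suppose $\tau_j^-=\tau_j$, and take a cover attaining $\tau_j$. Its part with indices below $\tau_j$ has measure less than $0.01$, since otherwise $\tau_j^-<\tau_j$. So the single index $\tau_j$ is used on a set $G$ with $\gamma(G)\ge0.01$.

Let $u\in S_k^*(y_j,\rho)\setminus A_{\tau_j}$. The cover errs on $u$ at every $g\in G$ with $\langle u,g\rangle\ge t$. These points therefore have measure at most $p\le\exp(-5t^2)$. By Lemma 2, there are fewer than $N$ such vectors $u$.

Let $E$ consist of these vectors, for one choice of $j$ per settled offset, together with $E_1\cup\dots\cup E_J$. Then $|E|\le b_k$. Every settled offset satisfies

$$\mathrm{rank}(S_k^*(y,\rho)\setminus E)\le\tau_j\le\tau_0 .$$

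*Step 2: each offset drops at most $J/10$ times.* Fix $\rho$. For $1\le j\le J$, take a cover $(G_j,i_j)$ attaining $\tau_j^+$. For $g\in Q$, collect all their errors:

$$H(g)=\bigcup_{j:\ g\in G_j}\big(S_k(y_j,\rho,g)\setminus A_{i_j(g)}\big).$$

For each $u$, we have $\gamma\{g\in Q:u\in H(g)\}\le p$. For $0\le j\le J$, put

$$r_j(g)=\mathrm{rank}\big(S_k(y_j,\rho,g)\setminus H(g)\big).$$

For fixed $g$, these are the ranks of a decreasing chain of feasible sets. They strictly decrease at most $m$ times.

On $G_{j+1}$, which has measure at least $0.04$, we have $r_{j+1}(g)\le\tau_{j+1}^+$. On the other hand, the set $\{g\in Q:r_j(g)<\tau_j\}$ with the map $r_j$ is a cover of $(y_j,\rho)$ with error $p$ and time below $\tau_j$. Its measure is therefore less than $0.02$.

Consequently, if $\rho$ drops at $j$, then $r_{j+1}(g)<r_j(g)$ on a set of measure at least $0.02$. Integrating over $g$ bounds the number of drops by $m/0.02=J/10$.

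*Step 3: few offsets are unsettled.* Let $M$ be their number. An unsettled offset has $\tau_j^-<\tau_j$ for every $j<J$. For each $j$, Lemma 4 gives $\tau_{j+1}^+\le\tau_j^-$ for all but at most $\beta_{k-1}/0.9$ offsets. Counting the drops of unsettled offsets yields

$$J\,(M-\beta_{k-1}/0.9)\le MJ/10 .$$

Hence $M\le\beta_{k-1}/0.81\le\beta_k$. ∎

**Proof of Theorem 3.** By Lemmas 3 and 5, statement $(P_K)$ holds. Apply it to the level-$K$ profile $y=0$. Every offset exceeds $-2^K$, so $S_K^*(0,\rho)=U$. By (1), some offset is not exceptional. Thus $U\setminus E$ has finite rank for a set $E$ with $|E|\le b_K\le\exp(O(\ell^4))$. ∎

### A.2 No-Free-Lunch Theorems (§3.2)

**Proof of Theorem 1.** Suppose that $\mathrm{Easy}(\pi,\ell)$ shatters a set $I$ of $\ell^5$ coordinates. We construct a configuration that contradicts Theorem 3.

*The examples.* Choose a maximal set $V\subseteq\{-1,1\}^D$ such that $|\langle v,v'\rangle|\le D/2$ for distinct $v,v'\in V$. By Hoeffding's inequality, each chosen vector excludes at most a $2\exp(-D/8)$ fraction of the cube. Hence

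$$U=\{\pm v/\sqrt D:v\in V\}$$

has at least $\exp(D/8)$ elements, and its distinct elements have inner product at most $1/2$.

Let $B=\lceil4\kappa\sqrt D/t\rceil=O(\ell^{0.8})$. Since $4BD=O(\ell^{4.9})$, the set $I$ contains disjoint blocks $I_j^+$ and $I_j^-$, for $1\le j\le D$, each of size $2B$. For $v\in V$, let $x(v)\in\{0,1\}^n$ be the indicator of

$$\bigcup_{j:\,v_j=1}I_j^+\ \cup\bigcup_{j:\,v_j=-1}I_j^- .$$

Identify $v/\sqrt D$ with the example $(x(v),\mathsf{true})$, and $-v/\sqrt D$ with $(x(v),\mathsf{false})$. Let $A_i$ be the set of examples in $U$ with which $e_i$ agrees. Then $|A_i|=|U|/2$.

*Feasible sets belong to easy problems.* Let $S$ be feasible with witness $c$. Round each coordinate of $\sqrt D\,c$ to a nearest integer, obtaining $a$. Then $\|a\|_\infty\le B$, and $\langle u,a\rangle\ge\sqrt D-\sqrt D/2>0$ for all $u\in S$.

By shattering, some $w\in\mathrm{Easy}(\pi,\ell)$ sums to $2a_j$ on $I_j^+$ and to $-2a_j$ on $I_j^-$, for every $j$. Then $\langle w,x(v)\rangle=2\langle a,v\rangle$, so $f_w$ agrees with every example in $S$. Since $\pi$ contains a correct expression for $\phi_w$, the rank of $S$ is finite. This is condition 1.

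*Chains give runs.* Suppose $S_0\subset\dots\subset S_{m+1}$ are feasible and have distinct ranks. Choose an easy $w$ for $S_{m+1}$ as above. Order $X$ by listing first the inputs of $S_0$, then those of $S_1\setminus S_0$, and so on, with the remaining inputs last. Let the oracle return the first wrong input.

Fix $j$. The run ends in a correct candidate, so there is a first proposed candidate that agrees with all of $S_j$. All counterexamples received before it lie in $S_j$. Its index is therefore at most $\mathrm{rank}(S_j)$, and hence equal to $\mathrm{rank}(S_j)$. The run thus contains $m+2$ distinct candidates and at least $m+1$ counterexamples. This contradicts the choice of $w$ and proves condition 2.

Theorem 3 now gives $\tfrac12\exp(D/8)\le|U|/2\le\exp(C\ell^4)$, which is false for large $\ell$. So no set of $\ell^5$ coordinates is shattered.

The second consequence is immediate. The first follows from the Sauer–Shelah lemma [19]: a subset of $\{-1,1\}^n$ that shatters no set of $d$ coordinates has at most $\sum_{i<d}\binom ni\le(n+1)^d$ elements. ∎

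**Proof of Theorem 2.** Let $x^1,x^2,\dots$ be the ordering of $X$, and let $f$ be any Boolean function on $X$. Predict $f(x^j)$ by a majority vote of the $f_w$, with one vote for each $w$ such that $f_w$ agrees with $f$ on $x^1,\dots,x^{j-1}$. Resolve ties and empty votes as false. The *mistake string* of $f$ has a 1 in position $j$ exactly when this prediction is wrong. This defines a bijection between functions and strings. Enumerate the functions in lexicographic order of their strings.

The string of $f_w$ has at most $n$ ones, because each mistake at least halves a nonempty set of voters. Let $f^{(j)}$ be the function whose string keeps only the first $j$ of these ones. Suppose the counterexamples so far are the inputs at those $j$ positions. Then $f^{(j)}$ agrees with them. Any lexicographically smaller string first differs at one of those positions, so its function is wrong there. The learner therefore proposes $f^{(j)}$. Either this is $f_w$, or its first wrong input is at the position of the next one. Induction on $j$ completes the proof. ∎

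### A.3 Limits of Mitigation (§4)

**Proof of Theorem 4.** By Theorem 1, the union of the sets $\mathrm{Easy}(\pi_j,\ell)$ has at most $p(n+1)^{\ell^5}$ elements. ∎

**Proof of Theorem 5.** Choose disjoint sets $I_0,\dots,I_r$ of $\ell^5$ coordinates each. We construct a run in phases. Phase $0$ begins at the start, and phase $j\ge1$ begins with the learner's $j$-th replacement. Phase $j$ uses only 0/1 inputs supported on $I_j$.

At the start of phase $j$, delete from the current enumeration all expressions that disagree with earlier counterexamples. Restrict the rest to 0/1 inputs supported on $I_j$. Theorem 1, applied with $\ell^5$ variables, gives signs on $I_j$ and a run in which this enumeration fails or receives more than $2^\ell$ counterexamples. Fix these signs, and replay that run until the learner replaces its enumeration. The counterexamples remain valid however the other signs are chosen.

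There are at most $r$ replacements, so some phase reaches a failure or more than $2^\ell$ counterexamples. Complete the signs to a vector $w$. No candidate is proposed twice, so the answers given extend to an oracle for $\phi_w$.

For the converse, use the halving algorithm [13]. In each round, let the enumeration consist of one expression: the majority vote of the $f_w$ over all $w$ consistent with the examples. This candidate is consistent. Each counterexample at least halves the set of such $w$, which starts with $2^n$ members and always contains the target. There are thus at most $n$ counterexamples and at most $n$ replacements. ∎
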